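# The Width Cost of Mutual Angular Diversity on Binary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual angular regularization pushes the weight vectors of hidden units apart, and existing error bounds suggest that this costs approximation power. We study that cost on binary inputs, with no limit on the size of weights or biases. We ask how many hidden units with pairwise non-obtuse angles at least $\theta$ are needed to approximate, arbitrarily well, every model with $m\ge 2$ unconstrained units. Throughout, the input dimension is large in terms of $m$ and $\theta$.

For sigmoid networks with one hidden layer, the answer is exactly $2m$ when $0<\theta<60^\circ$. It lies between $2m$ and $2m+1+\sec\theta$ for every $0<\theta<90^\circ$. Thus, for large $m$, near-orthogonality costs asymptotically the same factor of two as the mildest separation.

Restricted Boltzmann machines behave differently. They need $2m$ or $2m+1$ units below $60^\circ$, at least $3m-2$ above $60^\circ$, and always at least $2+\sqrt{m-1}\sec\theta$. For $m=2$ the answer is exactly $2+\lceil\sec\theta\rceil$ whenever $\sec\theta$ is not an integer.

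## 1. Introduction

Latent variable models often learn hidden units that nearly duplicate one another. Xie, Deng and Xing (2015a) proposed to counter this with a mutual angular regularizer, which rewards large angles between weight vectors. One of their aims was to obtain small models that remain expressive. They applied the regularizer to neural networks (NNs) and restricted Boltzmann machines (RBMs).

Their analysis of NNs describes a tradeoff. Requiring all angles to be at least $\theta$ lowers a bound on the estimation error and raises a bound on the approximation error. The second bound, their Theorem 7, is obtained by rotating the $m$ units of an unconstrained network until they are separated. It requires $m\le\pi/\theta$, and it contains a term proportional to $m\sin(\min(3m\theta,\pi)/2)$. It therefore gives no useful guarantee when many units are nearly orthogonal, which is the configuration the regularizer favors.

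This leaves three questions. Can the term that depends on $\theta$ be removed by adding units? How many units must be added? Is the answer the same for the two models?

We study these questions for binary inputs, the native domain of the RBM. Unlike Theorem 7, we place no bound on the norms of the weights. The main contributions are:

- **A construction that removes the error term.** For $\theta<\pi/2$ and $d$ at least a $\theta$-dependent multiple of $m$, every NN with $m$ units on $d$ binary inputs is a limit of $\theta$-separated NNs with $2m+O(\sec\theta)$ units. For $\theta<\pi/3$, $2m$ units suffice.
- **A matching lower bound.** For every $\theta>0$, $m\ge2$ and sufficiently large $d$, $2m-1$ separated units do not suffice, however large their weights. The error stays bounded away from zero as $d$ grows.
- **A different law for RBMs.** In sufficiently high dimension, the cost per unit is asymptotically two below $\pi/3$ and at least three above it. The required width diverges as $\theta\to\pi/2$, and for two target units we find its exact value whenever $\sec\theta$ is not an integer.

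Section 2 discusses earlier work. Section 3 states the results and gives the constructions. Section 4 proves the lower bounds, and Section 5 concludes. The lemmas are proved in the appendices.

## 2. Related Works

**Diversity and approximation.** The approximation bound above also appears in Xie, Deng and Xing (2015b). Xie et al. (2017) obtain a tradeoff of the same kind under hard angular constraints. These works give upper bounds that deteriorate with diversity. Mao and Xu (2025) and Liu, Mao and Xu (2026) prove lower bounds for ReLU$^k$ networks with separated parameters on continuous domains. We know of no earlier determination of the width needed to simulate a model under angular separation.

**Representation on the cube.** Using large weights to confine a unit to a face of the cube is a standard device for RBMs (Le Roux and Bengio, 2008; Montúfar, Rauh and Ay, 2011; see Montúfar, 2018). Baldi and Vershynin (2019) use input bits to select among threshold units. Our constructions use this device and choose the gates so that their normals are nearly orthogonal. Covers of the cube by hyperplanes, which arise in our lower bounds, were studied by Linial and Radhakrishnan (2005).

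**Identifiability.** On continuous inputs, an irreducible tanh network is determined by its function up to signs and permutations (Sussmann, 1992). The idea of recovering units from complex poles appears in Fefferman (1994). We adapt it to approximation on the cube with diverging weights. For RBMs we use the description as a mixture of product distributions (Montúfar and Morton, 2015), together with an elementary uniqueness argument in the spirit of Kruskal (1977) and Allman, Matias and Rhodes (2009).

## 3. Latent Variable Models with Angular Separation

### 3.1 Setup

- **Inputs:** $x\in\{-1,1\}^d$.
- **Hidden units:** affine functions $\ell_j(x)=w_j\cdot x+b_j$ with $w_j\ne0$.
- **NN:** $f(x)=\alpha_0+\sum_j\alpha_j\tanh\ell_j(x)$.
- **RBM:** $p(x)\propto e^{a\cdot x}\prod_j\cosh\ell_j(x)$. This is the marginal of $p(x,s)\propto\exp(a\cdot x+\sum_js_j\ell_j(x))$, where $s_j\in\{-1,1\}$.
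- **Separation:** a model is *$\theta$-separated* if $|w_j\cdot w_k|\le\cos\theta\,\|w_j\|\|w_k\|$ for all $j\ne k$. Biases do not enter the angle.

Passing to logistic units or to $\{0,1\}$ variables rescales all weight vectors by a common factor, so it changes nothing below.

Let $N_d^{\mathrm{NN}}(m,\theta)$ be the least $M$ such that every NN with $m$ units is a pointwise limit of $\theta$-separated NNs with at most $M$ units. Define $N_d^{\mathrm{RBM}}(m,\theta)$ in the same way. For $0<\theta<\pi/2$ put
$$q=\lfloor\sec\theta\rfloor+2,\qquad\text{so that}\qquad \frac1{q-1}<\cos\theta .$$

### 3.2 Main Results

**Theorem 1.** *Let $m\ge2$ and $0<\theta<\pi/2$. For all sufficiently large $d$,*
$$2m\le N_d^{\mathrm{NN}}(m,\theta)\le 2m+1+\lfloor\sec\theta\rfloor ,$$
*and $N_d^{\mathrm{NN}}(m,\theta)=2m$ if $\theta<\pi/3$. The upper bounds hold as soon as $d>(2m+q)\sec^2\theta$.*

**Theorem 2.** *Let $m\ge2$, $0<\theta<\pi/2$ and $d\ge m\,8^{mq}$. Then*
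$$\max\{2m,\ 2+\sqrt{m-1}\,\sec\theta\}\le N_d^{\mathrm{RBM}}(m,\theta)\le 1+(m-1)q .$$
*Moreover, $N_d^{\mathrm{RBM}}(m,\theta)\le2m+1$ if $\theta<\pi/3$, and $N_d^{\mathrm{RBM}}(m,\theta)\ge3m-2$ if $\theta>\pi/3$. The upper bounds hold as soon as $d>mq\sec^2\theta$.*

For $m=2$ and non-integer $\sec\theta$, Theorem 2 gives $N_d^{\mathrm{RBM}}(2,\theta)=2+\lceil\sec\theta\rceil$.

Theorem 1 also yields an approximation bound with no error term in $\theta$. Suppose that $F(x)=F(0)+\int(e^{\mathrm i\omega\cdot x}-1)\,\tilde F(d\omega)$ on $[-1,1]^d$, with $\int\|\omega\|_1\,|\tilde F|(d\omega)\le C$. Barron (1993, Theorem 1) shows that, for every probability measure $P$ on this set, some NN with $m$ units is within $2C/\sqrt m$ of $F$ in $L^2(P)$.

**Corollary 1.** *Let $F$ be as above, let $P$ be supported on $\{-1,1\}^d$, and let $m\ge2$, $0<\theta<\pi/2$ and $d>(2m+q)\sec^2\theta$. For every $\varepsilon>0$, some $\theta$-separated NN $f$ with at most $2m+q-1$ units satisfies $\|F-f\|_{L^2(P)}\le 2C/\sqrt m+\varepsilon$.*

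### 3.3 Separating Units by Gating

Adding a large affine function to a unit changes its direction completely. Its value is unchanged wherever that function vanishes. We use two families of such gates.

**Lemma 1 (pair gate).** *Let $\phi$ be affine, let $i\ne i'$, and put $\ell_\pm=\phi+L(x_i\pm x_{i'})$. As $L\to\infty$, at every vertex,*
$$\tanh\ell_++\tanh\ell_-\to\tanh\phi+x_i,\qquad 2e^{-2L}\cosh\ell_+\cosh\ell_-\to e^{x_i\phi}\cosh\phi .$$

**Lemma 2 (simplex gate).** *Given $q-1$ coordinates, there are affine functions $\gamma_1,\dots,\gamma_q$ of them whose gradients have pairwise cosine $-1/(q-1)$ and which have the following property. For every affine $\phi$, put $\ell_j=\phi+L\gamma_j$. As $L\to\infty$, at every vertex,*
$$\sum_j\tanh\ell_j\to\tanh\phi+q-1,\qquad c_L\prod_j\cosh\ell_j\to e^{(q-1)\phi}\cosh\phi ,$$
*where $c_L>0$ does not depend on $x$.*

**Proof of the upper bounds.** Let the target have units $\phi_1,\dots,\phi_m$. We always keep $\phi_1$. Each construction uses $t<d\cos^2\theta$ coordinates for its gates, and we take those on which the weights of $\phi_1$ are smallest in absolute value. Any vector supported there has absolute cosine at most $\sqrt{t/d}<\cos\theta$ with the weight vector of $\phi_1$.

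As $L\to\infty$, the direction of a gated unit tends to that of its gate. It therefore suffices to make the absolute cosines between gates strictly smaller than $\cos\theta$.

*NN, general $\theta$.* For $k\ge2$, apply Lemma 1 to $\phi_k$ with coordinates $i_k,i_k'$, all distinct, and give both new units the output weight $\alpha_k$. These gates are mutually orthogonal. The limit is the target plus the linear function $\psi=\sum_{k\ge2}\alpha_kx_{i_k}$.

For small $\delta$, the unit $-\delta^{-1}\tanh(\delta\psi)$ cancels $\psi$ up to $O(\delta^2)$. Apply Lemma 2 to this unit on $q-1$ further coordinates, and absorb the constant into $\alpha_0$. The total is $1+2(m-1)+q$ units.

*NN, $\theta<\pi/3$.* Use pair gates in which every $i_k$ is one common coordinate, labeled $0$, and the $i'_k$ are distinct. Their cosines are $0$ or $1/2$. The leftover is now $Ax_0$, where $A=\sum_{k\ge2}\alpha_k$.

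Take a further coordinate $x_*$ and a small $\kappa>0$. The unit $-A\tanh\big(L((1+\kappa)x_0+x_*)\big)$ tends to $-Ax_0$. Its cosines with the other gates tend to $1/2$ as $\kappa\to0$. The total is $2m$ units.

*RBM, general $\theta$.* Apply Lemma 2 to each $\phi_k$ with $k\ge2$, on disjoint sets of coordinates. Absorb the factors $e^{(q-1)\phi_k}$ into the visible biases and the normalization. The total is $1+(m-1)q$ units.

*RBM, $\theta<\pi/3$.* Pair gates with the common coordinate $x_0$ leave the factor $e^{x_0\psi}$, where $\psi=\sum_{k\ge2}\phi_k$. Add the two units $L((1+\kappa)x_0\pm x_*)-\psi/2$. For large $L$ both have the sign of $x_0$, so the product of their hyperbolic cosines is asymptotic to $\frac14e^{2L(1+\kappa)}e^{-x_0\psi}$. This cancels the leftover. As $\kappa\to0$, all cosines between gates tend to $0$ or $1/2$. The total is $2m+1$ units. ∎

For a fixed target, accuracy $\varepsilon$ needs only $L=O(\log(1/\varepsilon))$. The only output weights that grow are those that cancel $\psi$ in the first construction, and they are $O(\varepsilon^{-1/2})$.

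## 4. Analysis

Both lower bounds start by showing that, at essentially every input, each target unit must be reproduced by some unit of the approximating model. A single unit can do this everywhere only by copying the target's direction. If the target units are nearly parallel, separation allows one such copy. The remaining work is to account for what the other units leave behind.

### 4.1 Lower Bound for Neural Networks

Fix $\lambda_1,\dots,\lambda_m>0$ with pairwise irrational ratios, and put
$$g(z)=\sum_{k=1}^m2^k\tanh(\lambda_kz),\qquad Z(x)=\frac1{\sqrt d}\sum_ix_i .$$
Then $g(Z)$ is an NN with $m$ units, whose weight norms do not depend on $d$. In this subsection $x$ is uniform on the cube.

**Theorem 3.** *For $m\ge2$ and $0<\theta\le\pi/2$ there are $\varepsilon>0$ and $d_0$ with the following property. For $d\ge d_0$, every $\theta$-separated NN $f$ with at most $2m-1$ units satisfies*
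$$\Pr\big(|f(x)-g(Z(x))|>\varepsilon\big)>\varepsilon .$$

This gives the lower bound in Theorem 1.

#### 4.1.1 Proof

Suppose the theorem fails. Then there is a sequence of $\theta$-separated networks with $d\to\infty$ and $f-g(Z)\to0$ in probability. We omit the index of the sequence and pass to subsequences freely. In particular, the width is a fixed $M\le2m-1$. We need two standard facts.

**Lemma 3.** *Let $\ell(x)=w\cdot x+b$.*

*(a) For $t\ge1$, $\Pr(|\ell|\le t)\le Ct\big(\sum_i\min(w_i^2,1)\big)^{-1/2}$, where $C$ is an absolute constant.*

*(b) If a sequence of such functions tends to $0$ in probability, then $\|w\|\to0$.*

Call unit $j$ *tame* if $\sum_i\min(w_{ji}^2,1)$ stays bounded, and *wild* if this sum tends to infinity. We may assume that each unit is one or the other. For a tame unit, the Cauchy–Schwarz inequality lets us assume that
$$\nu_j=\lim\ d^{-1/2}\sum_{i:\,|w_{ji}|\le1}w_{ji}$$
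exists and is finite. Changing the signs of $\ell_j$ and $\alpha_j$, we may take $\nu_j\ge0$. We may also assume that
$$(Z,\ell_1,\dots,\ell_M)\to(Z^*,\Lambda_1,\dots,\Lambda_M)$$
in distribution on $\mathbb R\times[-\infty,\infty]^M$. For tame $j$, put $Y_j=\Lambda_j-\nu_jZ^*$.

We next introduce a discrete substitute for translation along $(1,\dots,1)$. Let $U_1,\dots,U_d$ be uniform on $[0,\sqrt d]$, independent of each other and of $x$. For a fixed finite union $I$ of bounded intervals in $[0,\infty)$, obtain $x^I$ from $x$ by setting to $+1$ every coordinate with $U_i\in I$. For disjoint $I$ and $I'$,
$$x^{I\cup I'}=x^I+x^{I'}-x.\tag{1}$$

**Lemma 4.** *Let $I$ have total length $t$.*

*(a) Events whose probability tends to $0$ under the law of $x$ also have probability tending to $0$ under the law of $x^I$.*

*(b) In probability, $Z(x^I)-Z(x)\to t$, and $\ell_j(x^I)-\ell_j(x)\to\nu_jt$ for tame $j$.*

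*(c) For large $d$, every affine $\ell$ satisfies $\Pr(\operatorname{sgn}\ell(x^I)\ne\operatorname{sgn}\ell(x))\le t$, where $\operatorname{sgn}0=1$.*

Let the *group* $\mathcal G_k$ consist of the tame units for which $\nu_j/\lambda_k$ is an odd integer. The groups are disjoint. The next lemma is the key step, and it needs no bound on the output weights.

**Lemma 5.** *Almost surely, for every $k$ there is $j\in\mathcal G_k$ with $Y_j=0$.*

Call a member of a group *anchored* if $Y_j=0$ almost surely. For such a unit, Lemma 3(b) gives $\|w_j-\nu_j\mathbf 1/\sqrt d\|\to0$, with $\nu_j>0$. By separation, at most one unit is anchored. By Lemma 5, a group with no anchored unit has at least two members.

Since $M\le2m-1$, only one arrangement remains. One group is a single anchored unit, the other $m-1$ groups are pairs of unanchored units, and there are no other units.

**Lemma 6.** *In this arrangement, let $\mathcal G_k=\{j,j'\}$ be a pair. Then $\nu_j=\nu_{j'}=\lambda_k$, and there is a deterministic sign $\epsilon$ such that $\epsilon\,(Y_j,Y_{j'})\in\{(0,\infty),(\infty,0)\}$ almost surely.*

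We now complete the proof. A pair exists because $m\ge2$. For this pair, write
$$\psi=\epsilon(\ell_j-\lambda_kZ)=b+v\cdot x,\qquad \psi'=\epsilon(\ell_{j'}-\lambda_kZ)=b'+v'\cdot x .$$
The limit law of $(\psi,\psi')$ has mass $p$ at $(0,\infty)$ and mass $1-p$ at $(\infty,0)$. Neither unit is anchored, so $0<p<1$.

The variables $\psi$ and $2b-\psi$ have the same law. The limit has mass at $+\infty$ and none at $-\infty$, so $b\to+\infty$. The events $\{|\psi|\le1\}$ and $\{|\psi-2b|\le1\}$ are therefore eventually disjoint, and each has probability tending to $p$. Hence $p\le1/2$. The same argument for $\psi'$ gives $b'\to+\infty$ and $1-p\le1/2$, so $p=1/2$.

Consequently, with probability tending to one, $(\psi,\psi')$ is within $1$ in each coordinate of either $(0,2b')$ or $(2b,0)$. Thus $(v/b+v'/b')\cdot x\to0$ and $|v\cdot x|/b\to1$ in probability. The first limit and Lemma 3(b) give $\|v/b+v'/b'\|\to0$. The second gives $\liminf\|v/b\|\ge1$.

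Finally, $\epsilon w_j-v$ and $\epsilon w_{j'}-v'$ both have norm $\lambda_k$. So the non-obtuse angle between $w_j$ and $w_{j'}$ tends to zero, which contradicts separation. ∎

### 4.2 Lower Bound for Restricted Boltzmann Machines

Split the coordinates into blocks $B_1,\dots,B_m$ of nearly equal size, and put
$$v_k=\mathbf 1+\delta\,\mathbf 1_{B_k},\qquad \phi_k(x)=v_k\cdot x,\qquad p^*(x)\propto\prod_{k=1}^m\cosh\phi_k(x).$$
Choose $\delta>0$ so small that all angles between the $v_k$ are less than $\theta$.

**Theorem 4.** *Let $m\ge2$, $0<\theta\le\pi/2$ and $d\ge m(2^M+2^m)^3$. Suppose that $p^*$ is a limit of $\theta$-separated RBMs with $M$ units. Then*
$$M\ge2m\qquad\text{and}\qquad (M-2)\cos\theta\ge\sqrt{m-1}.$$
*If $\theta>\pi/3$, then also $M\ge3m-2$.*

In particular, exactly orthogonal units cannot approximate $p^*$ arbitrarily well at any width covered by the theorem. For $\theta<\pi/2$ and $M\le1+(m-1)q$ we have $2^M+2^m\le2^{mq}$. Hence Theorem 4 gives the lower bounds in Theorem 2.

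#### 4.2.1 Proof

Here $d$ is fixed. Passing to a subsequence, we may assume that the following limits exist:
$$P_s(x)=\lim p(x,s),\qquad \mu_j(x)=\lim\tanh\ell_j(x),\qquad u_j=\lim w_j/\|w_j\| .$$
We may also assume that each $\|w_j\|$ either stays bounded or tends to infinity. In the second case we call unit $j$ *large*. We have
$$P_s(x)=p^*(x)\prod_j\frac{1+s_j\mu_j(x)}2 .$$
Let $S=\{s:P_s\not\equiv0\}$. For $h\in\{-1,1\}^m$, let $P_h^*(x)$ be the joint probability of $x$ and the hidden state $h$ in the target.

**Lemma 7.** *There is a map $h:S\to\{-1,1\}^m$ such that $\sum_{s:\,h(s)=h'}P_s=P^*_{h'}$ for every $h'$. Each coordinate of this map is affine on $S$:*
$$h_k(s)=c_{k0}+\sum_jc_{kj}s_j .$$

If $s_j$ is constant on $S$, we take $c_{kj}=0$ for all $k$. Call unit $j$ *active* at $x$ if $|\mu_j(x)|<1$. Put $\sigma_j(x)=0$ in that case, and $\sigma_j(x)=\mu_j(x)$ otherwise.

**Lemma 8.** *After changing the signs of some $\ell_j$, there are disjoint groups of units $\mathcal G_1,\dots,\mathcal G_m$ with the following properties.*

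*(a) At every $x$, exactly one member $j$ of $\mathcal G_k$ is active, and $\ell_j(x)\to\phi_k(x)$ for this member. Every member is active somewhere.*

*(b) For $j\in\mathcal G_k$, we have $c_{kj}=1$ and $c_{lj}=0$ for $l\ne k$.*

*(c) $c_{k0}+\sum_jc_{kj}\sigma_j(x)=0$ for all $k$ and $x$.*

*(d) If $|\mathcal G_k|\ge2$ and $c_{kj}\ne0$, then unit $j$ is large.*

If $\mathcal G_k=\{j\}$, then (a) gives $w_j\to v_k$. By separation, at most one group is a singleton. The next lemma shows that a group of size two must be a pair gate.

**Lemma 9.** *If $\mathcal G_k=\{j,j'\}$, there are coordinates $i_k\ne i_k'$ such that $u_j$ and $u_{j'}$ are, up to signs and order, $(e_{i_k}\pm e_{i_k'})/\sqrt2$. Moreover, $\sigma_j+\sigma_{j'}=\pm x_{i_k}$.*

Call a unit *spare* if it belongs to no group. By Lemmas 8(b), 8(c) and 9, for each pair $\mathcal G_k$ the function $x_{i_k}$ lies in the span of the constant $1$ and the functions $\sigma_j$ of the spare units.

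If there is a pair, there is therefore a spare unit, and $M\ge1+2(m-1)+1=2m$. If there is no pair, then $M\ge1+3(m-1)\ge2m$.

Now let $\theta>\pi/3$. Two pairs cannot share a coordinate, since two limiting directions would then have absolute cosine at least $1/2$. The functions $x_{i_k}$ of the pairs are thus linearly independent modulo constants, so there are at least as many spare units as pairs. Hence $M\ge1+3(m-1)$.

It remains to prove the bound involving $\cos\theta$. Let $\mathcal K=\{k:|\mathcal G_k|\ge2\}$, and let $M'$ be the number of large units.

**Lemma 10.** *The directions $u_j$ of the large units span a space of dimension $r\le M'-|\mathcal K|$.*

We apply the trace argument of Welch (1974). The Gram matrix of these directions has trace $M'$ and rank $r$, so its squared Frobenius norm is at least $M'^2/r$. By separation, that squared norm is at most $M'+M'(M'-1)\cos^2\theta$. Together with Lemma 10, this gives
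$$(M'-1)(M'-|\mathcal K|)\cos^2\theta\ge|\mathcal K|.\tag{2}$$

If there is a singleton, then $|\mathcal K|=m-1$ and $M'\le M-1$. In this case (2) gives
$$(M-2)(M-m)\cos^2\theta\ge m-1.\tag{3}$$
Otherwise (2) gives $(M-1)(M-m)\cos^2\theta\ge m$. This also implies (3), because $M\ge m+1$ gives $\frac{M-2}{M-1}\ge\frac{m-1}m$. Since $M-m\le M-2$, the theorem follows. ∎

## 5. Conclusions

On sufficiently many binary inputs, and without norm constraints, separation by any angle below $90^\circ$ can be paid for entirely in width. For sigmoid networks the price is asymptotically a factor of two at every such positive angle, and this factor cannot be reduced. For RBMs the price jumps at $60^\circ$, and the required width diverges at orthogonality.

Two questions remain open. For RBMs with many units and $\theta$ near $\pi/2$, our bounds have orders $m+\sqrt m\sec\theta$ and $m\sec\theta$, and they do not match. Also, the constructions need only $d=O_\theta(m)$, whereas the lower bounds need much larger $d$. The threshold is exponential in Theorem 4 and not explicit in Theorem 3.

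## Appendix A. Proof of Lemmas on Gating

**Proof of Lemma 1.** At each vertex, one of $x_i\pm x_{i'}$ is $0$ and the other is $2x_i$. So one of $\ell_\pm$ equals $\phi$ and the other equals $\phi+2Lx_i$. Both limits follow. ∎

**Proof of Lemma 2.** For $1\le i<q$, let $a_i=((q-i)(q-i+1))^{-1/2}$. The vectors $a_i\big((q-i)e_i-e_{i+1}-\dots-e_q\big)$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^q$. In this basis, $e_j-\mathbf 1/q$ has coordinate vector
$$n_j=(-a_1,\dots,-a_{j-1},(q-j)a_j,0,\dots,0)\quad(j<q),\qquad n_q=(-a_1,\dots,-a_{q-1}).$$
Thus $n_j\cdot n_k=\mathbb 1[j=k]-1/q$ and $\sum_jn_j=0$. The pairwise cosines are $-1/(q-1)$.

Let $y$ denote the given coordinates, and put $\gamma_j=\|n_j\|_1-n_j\cdot y\ge0$. For $j<q$, this vanishes exactly when the first $+1$ of $y$ is in position $j$. The function $\gamma_q$ vanishes exactly when $y$ has no $+1$. So at each vertex exactly one $\gamma_j$ is zero and the others are positive. This gives the first limit. The sum $\sum_j\gamma_j$ is constant, so the second limit holds with $c_L=2^{q-1}\exp(-L\sum_j\gamma_j)$. ∎

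## Appendix B. Proof of Lemmas for Neural Networks

**Proof of Lemma 3.** Part (a) is the concentration inequality of Esseen (1968), applied to the summands $w_ix_i$. For (b), we have $\mathbb E\ell^4\le3(\mathbb E\ell^2)^2$. The Paley–Zygmund inequality gives $\Pr(\ell^2\ge\frac12\mathbb E\ell^2)\ge\frac1{12}$. Hence $\mathbb E\ell^2=b^2+\|w\|^2\to0$. ∎

**Proof of Lemma 4.** (a) For large $d$, the coordinates of $x^I$ are independent with mean $t/\sqrt d$. The density of $x^I$ with respect to the uniform law has second moment $(1+t^2/d)^d\le e^{t^2}$. Apply the Cauchy–Schwarz inequality.

(b) Each coordinate changes from $-1$ to $+1$ independently, with probability $t/(2\sqrt d)$. A tame unit has boundedly many weights with $|w_{ji}|>1$, and with probability tending to one none of these coordinates changes. The other coordinates contribute an increment whose mean tends to $\nu_jt$ and whose variance is $O(d^{-1/2})$. The same computation applies to $Z$.

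(c) We use the usual influence bound for threshold functions (O'Donnell, 2014). The joint law of $(x,x^I)$ depends only on $t$, so take $I=[0,t]$. Let $\chi=\operatorname{sgn}\ell$. Let $\pi_i(\tau)$ be the probability that flipping coordinate $i$ of $x^{[0,\tau]}$ changes $\chi$.

As $\tau$ runs from $0$ to $t$, the expected number of changes of $\chi(x^{[0,\tau]})$ is
$$\frac1{2\sqrt d}\int_0^t\sum_i\pi_i(\tau)\,d\tau .$$
Put $\mu=\tau/\sqrt d$, and note that $\mu^2\le1/2$ for large $d$. The function $\chi$ is nondecreasing or nonincreasing in each coordinate. Under the law of $x^{[0,\tau]}$, its coefficient on the orthonormal function $(x_i-\mu)/\sqrt{1-\mu^2}$ therefore has absolute value $\sqrt{1-\mu^2}\,\pi_i$. Bessel's inequality gives $\sum_i\pi_i^2\le2$, so $\sum_i\pi_i\le\sqrt{2d}$. The expected number of changes is at most $t$. ∎

**Proof of Lemma 5.** We clear the denominators of the network, which produces a matrix of bounded rank. This rank bound survives the limit, whatever the output weights are.

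Let $K=2^M+1$ and $\eta>0$. Fix $\mathbf t=(t_1,\dots,t_K,t_1',\dots,t_K')\in[0,\eta]^{2K}$. Take disjoint intervals $I_a,I_b'$ with these lengths, and put $x^{ab}=x^{I_a\cup I_b'}$. With $\epsilon_j=\operatorname{sgn}\ell_j(x)$, define
$$Q(y)=\prod_{j\text{ tame}}\frac{\cosh\ell_j(y)}{\cosh\ell_j(x)}\ \prod_{j\text{ wild}}\big(1+e^{-2\epsilon_j\ell_j(y)}\big).$$
As a function of $y$, this is $\prod_j\cosh\ell_j(y)$ times the exponential of an affine function. So $fQ$ is a linear combination of $2^M$ exponentials of affine functions. By (1), each of these contributes a matrix of rank one to $[f(x^{ab})Q(x^{ab})]_{a,b}$. Hence
$$\det\big[f(x^{ab})Q(x^{ab})\big]_{a,b\le K}=0.\tag{4}$$

For $z\in\mathbb R$ and $T\in[-1,1]^M$, put
$$F_{z,T}(t)=g(z+t)\prod_{j\text{ tame}}(\cosh\nu_jt+T_j\sinh\nu_jt),\qquad D_{z,T}(\mathbf t)=\det\big[F_{z,T}(t_a+t_b')\big]_{a,b\le K}.$$

By Lemma 4(c), outside an event of probability at most $2MK^2\eta$, every wild unit has sign $\epsilon_j$ at every $x^{ab}$. By Lemmas 3(a) and 4(a), its absolute value at these points tends to infinity in probability. Off the exceptional event, the wild factors of $Q(x^{ab})$ thus tend to $1$.

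Each tame factor equals $\cosh\Delta+\tanh\ell_j(x)\sinh\Delta$, where $\Delta=\ell_j(x^{ab})-\ell_j(x)$. Apply Lemma 4(a) and (b). Off the exceptional event, the $(a,b)$ entry in (4) differs from $F_{z,T}(t_a+t_b')$ by a quantity tending to $0$ in probability, where $z=Z(x)$ and $T_j=\tanh\ell_j(x)$.

For fixed $\mathbf t$, these values of $F_{z,T}$ are bounded and continuous in $(z,T)$. Put $T_j^*=\tanh\Lambda_j$. The portmanteau theorem and (4) give
$$\Pr\big(D_{Z^*,T^*}(\mathbf t)=0\big)\ge1-2MK^2\eta\qquad\text{for every }\mathbf t\in[0,\eta]^{2K}.$$
The function $D_{z,T}$ is real analytic on $\mathbb R^{2K}$, so it is either identically zero or nonzero almost everywhere. Averaging over $\mathbf t$ gives $\Pr(D_{Z^*,T^*}\equiv0)\ge1-2MK^2\eta$. Since $\eta$ is arbitrary, this probability is one.

When $D_{z,T}\equiv0$, the translates of $F_{z,T}$ span a finite-dimensional space, and this space contains all its derivatives. So $F_{z,T}$ solves a nontrivial linear differential equation with constant coefficients, and it extends to an entire function.

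However, $g$ has a pole at $\mathrm i\pi/(2\lambda_k)$, because the ratios of the $\lambda$'s are irrational. Almost surely, some tame factor of $F_{Z^*,T^*}$ must therefore vanish at $t=-Z^*+\mathrm i\pi/(2\lambda_k)$. If $\Lambda_j$ is infinite, the factor is $e^{\pm\nu_jt}$, which has no zeros. Otherwise it is $\cosh(\Lambda_j+\nu_jt)/\cosh\Lambda_j$. This vanishes at the given point only if $\Lambda_j=\nu_jZ^*$ and $\nu_j/\lambda_k$ is an odd integer. ∎

**Proof of Lemma 6.** All units are now tame. Normalize $(1,\alpha_0,\dots,\alpha_M)$ to unit length, and pass to a limit $(\kappa,\beta_0,\dots,\beta_M)\ne0$. By Lemma 4(a) and (b), for each $t\ge0$, almost surely
$$\kappa\,g(Z^*+t)=\beta_0+\sum_j\beta_j\tanh(\Lambda_j+\nu_jt).$$
Take all rational $t\ge0$ and continue analytically. Almost surely, as meromorphic functions of $\zeta$,
$$\kappa\,g(\zeta)=\beta_0+\sum_j\beta_j\tanh(\nu_j\zeta+Y_j).\tag{5}$$
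A term with $Y_j=\pm\infty$ is the constant $\pm\beta_j$.

The poles of the terms in group $k$ have imaginary parts that are nonzero rational multiples of $\pi/\lambda_k$. Poles from different groups therefore cannot cancel. So, for each $k$, the function
$$\sum_{j\in\mathcal G_k}\beta_j\tanh(\nu_j\zeta+Y_j)-\kappa2^k\tanh(\lambda_k\zeta)\tag{6}$$
has no poles.

Each $j\in\mathcal G_k$ is, with positive probability, the only member of its group with $Y_j=0$. This is clear for the singleton. For a pair it follows from Lemma 5, because the partner is unanchored. On this event the partner has no poles on the imaginary axis. Hence $\beta_j\tanh(\nu_j\zeta)-\kappa2^k\tanh(\lambda_k\zeta)$ has no poles.

If $\kappa=0$, this forces $\beta_j=0$ for all $j\ge1$. Then (5) gives $\beta_0=0$, which is impossible. So $\kappa\ne0$, and comparing poles and residues gives $\nu_j=\lambda_k$ and $\beta_j=\kappa2^k$.

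In a pair $\mathcal G_k$, one member has $Y=0$ almost surely. Since (6) has no poles, the other has $Y=\epsilon_k\cdot\infty$ for some sign $\epsilon_k$. Equation (5) reduces to
$$\beta_0+\kappa\sum_{k:\,|\mathcal G_k|=2}2^k\epsilon_k=0 .$$
Different sign patterns give different sums, so every $\epsilon_k$ is almost surely constant. ∎

## Appendix C. Proof of Lemmas for Restricted Boltzmann Machines

**Proof of Lemma 7.** Each $P_s$ with $s\in S$, and each $P_h^*$, is a nonzero product of nonnegative functions of single coordinates. There are at most $R=2^M+2^m$ of these products, and
$$\sum_{s\in S}P_s=\sum_hP^*_h.\tag{7}$$
Say that two products *differ at $i$* if their $i$th factors are not proportional.

Start with $J=\emptyset$. As long as some two products differ at between $1$ and $R-1$ coordinates outside $J$, add those coordinates to $J$. Each pair of products is used at most once, so at the end $|J|<R^3$. Every block has at least $R^3$ coordinates, so it has one outside $J$.

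Call two products equivalent if they differ nowhere outside $J$. Inequivalent products differ at $R$ or more coordinates outside $J$.

Fix an equivalence class. For every other class, choose a separate coordinate outside $J$ at which the two classes differ. At that coordinate, apply a linear functional that annihilates the factor of the other class but not that of the fixed class. This removes all other classes from (7). The members of the fixed class share their factor on the complement of $J$, and that factor is not annihilated. Thus (7) holds within each class.

For $i\in B_l$, the $i$th factor of $P_h^*$ is proportional to $\exp\big(x_i(\sum_kh_k+\delta h_l)\big)$. The matrix $\mathbf 1\mathbf 1^{\mathsf T}+\delta I$ is invertible, so distinct $h$ lie in distinct classes. Every class contains some $P_h^*$, since nonzero nonnegative functions cannot sum to zero. This defines $h(s)$ and proves the first assertion.

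For $i\in B_l\setminus J$ and $s\in S$, comparing the $i$th factors gives
$$a_i+\sum_js_jw_{ji}\ \to\ \sum_kh_k(s)+\delta h_l(s).$$
The restrictions of affine functions to $S$ form a closed linear space. So the right side is affine on $S$ for every $l$. Inverting the same matrix proves the second assertion. ∎

**Proof of Lemma 8.** Fix $x$. The states $s$ with $P_s(x)>0$ form a subcube $S_x$. On it the active coordinates are free, and the others equal $\sigma_j(x)$. By Lemma 7, under the law $P_s(x)/p^*(x)$, the variables $h_k(s)$ are independent with means $\tanh\phi_k(x)\in(-1,1)$.

An affine function on a cube that takes exactly the values $\pm1$ is a single coordinate up to sign. So exactly one active unit $j=j_k(x)$ has $c_{kj}\ne0$, and $h_k=c_{kj}s_j$ on $S_x$ with $c_{kj}=\pm1$. This proves (c).

By independence, $j_1(x),\dots,j_m(x)$ are distinct. Hence $c_{lj}=0$ for $j=j_k(x)$ and $l\ne k$. Let $\mathcal G_k$ be the set of values of $j_k$, and change signs so that $c_{kj}=1$ on it. This gives disjointness and (b).

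A member of $\mathcal G_k$ that is active at $x$ must be $j_k(x)$. For this unit $s_j=h_k$ on $S_x$, so $\mu_j(x)=\tanh\phi_k(x)$. This proves (a).

For (d), suppose that $\|w_j\|$ is bounded. Then either $j$ is active everywhere, or $\sigma_j$ is a nonzero constant. In the first case, $c_{kj}\ne0$ would force $\mathcal G_k=\{j\}$. In the second case $s_j$ is constant on $S$, and $c_{kj}=0$ by convention. ∎

**Proof of Lemma 9.** Both units are large and active somewhere. So $\ell_j/\|w_j\|$ converges to an affine function $\bar\ell_j$ with gradient $u_j$, which vanishes wherever $j$ is active. The same holds for $j'$.

If $u_{ji}\ne0$, the hyperplane $\bar\ell_j=0$ contains at most one endpoint of each edge in direction $i$. It therefore contains at most half of the vertices. The two hyperplanes cover the cube, so they contain complementary halves. It follows that $\sigma_j$ is the sign of $\bar\ell_j$, taken to be zero on the hyperplane, and likewise for $j'$.

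It also follows that every edge in a direction $i$ with $u_{ji}\ne0$ has exactly one endpoint on the hyperplane. Take a vertex $x$ on it. Flipping two distinct coordinates $i,i'$ in the support of $u_j$ leads back to the hyperplane, so $u_{ji}x_i+u_{ji'}x_{i'}=0$. This cannot hold for all pairs among three nonzero numbers. So $u_j$ has at most two nonzero entries.

If it has one, the two hyperplanes are opposite facets, which separation excludes. If it has two, the hyperplanes are $x_i=x_{i'}$ and $x_i=-x_{i'}$. Up to signs and order, $\sigma_j$ and $\sigma_{j'}$ are then $(x_i\pm x_{i'})/2$. Their sum is $\pm x_i$ or $\pm x_{i'}$, and we name the coordinates accordingly. ∎

**Proof of Lemma 10.** Suppose that $r+|\mathcal K|>M'$. Let $W$ be the matrix whose rows are the weight vectors of the large units. Let $V$ be the span of their limiting directions. Then
$$\min\{\|Wz\|:z\in V,\ \|z\|=1\}\to\infty ,$$
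so $WV\subset\mathbb R^{M'}$ eventually has dimension $r$.

By Lemma 8(b) and (d), the vectors $c_k=(c_{kj})_{j\text{ large}}$ with $k\in\mathcal K$ are linearly independent. Their span therefore meets $WV$ nontrivially. For each late term of the sequence, choose $z\in V$ and $\xi\in\mathbb R^m$ supported on $\mathcal K$ such that
$$Wz=\sum_{k\in\mathcal K}\xi_kc_k,\qquad\|\xi\|_1=1 .$$
The right side is bounded, so $z\to0$.

Along a subsequence, the sign vectors $x=\operatorname{sgn}z$ and $\epsilon=\operatorname{sgn}\xi$ are constant, where zero entries are given the sign $+1$. The target assigns positive probability to every joint state. By Lemma 7, there are thus $s\in S_x$ and $s'\in S_{-x}$ with $h(s)=-\epsilon$ and $h(s')=\epsilon$.

Put $H(s)=a+\sum_js_jw_j$. Flipping $x_i$ multiplies $p(x,s)$ by $e^{-2x_iH_i(s)}$. Since $p(x,s)\to P_s(x)>0$, this factor is bounded. So $x_iH_i(s)\ge-C$ for some constant $C$, and likewise $-x_iH_i(s')\ge-C$. Multiplying by $|z_i|$ and summing gives
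$$z\cdot\big(H(s)-H(s')\big)\ge-2C\|z\|_1\to0 .$$

On the other hand, the units that are not large contribute $o(1)$ to this inner product. By Lemma 8(d), they also have $c_{kj}=0$ for $k\in\mathcal K$. Hence
$$z\cdot\big(H(s)-H(s')\big)=\sum_{k\in\mathcal K}\xi_k\big(h_k(s)-h_k(s')\big)+o(1)=-2+o(1).$$
This is a contradiction. ∎
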